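# An 8/9 Law for the Age of Information in Cache Updating with Reversible Markov Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cache that refreshes time-sensitive files over a link of limited bandwidth, while the request rates of the files follow stationary finite-state Markov chains. We ask how small the average Age of Information (AoI) can be, given only the distributions of the request rates. The natural benchmark is the square-root law applied to the instantaneous rates. We prove that, when the chains are reversible, no causal policy achieves less than 8/9 of this benchmark. The constant 8/9 is the exact infimum over all such instances, and two popularity modes suffice to go below 0.897. For non-reversible chains, the bound holds once half of the total violation of detailed balance is added to the bandwidth. We also give two sharp bounds that cover policies which know the future. For stationary time-symmetric request rates, the constant is 1/2. For arbitrary stationary rates with a common distribution, the relative saving over the classical square-root law is at most the Gini coefficient of that distribution.

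## I. Introduction and Problem Statement

A cache holds copies of $N$ files that keep changing at a remote server, and it can refresh $M$ of them per slot. With fixed popularities, the square-root law [2] refreshes each file at a rate proportional to the square root of its request rate. Tang, Ciblat, Wang, Wigger and Yates [1] let the popularities follow Markov chains. They computed a policy by Linear Programming (LP) and observed numerically that it beats the square-root law, by a margin that depends on the transition probabilities. We ask how large such a gain can be, and which property of the dynamics limits it. The answer turns out to be governed by time reversibility.

Closed-form lower bounds on the weighted AoI are available for fixed weights [2], [3], and for users that move between cells [4]. Time-varying costs have been studied through regret [5], and through the alignment of updates with queries [6]. The per-file problem is also a relative of dynamic lot sizing [7], where Markov-modulated demand has been treated by evaluating the cost of given ordering rules [8], [9].

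The closest work is [1], whose relaxed LP gives a lower bound for each instance. Our results differ in that: i) the bounds are in closed form; ii) for reversible chains they do not involve the transition matrices; and iii) we find the best possible constants. To our knowledge, no sharp bound of this type was known for time-varying popularities.

The model is that of [1]. Let $u_{n,t}\in\{0,1\}$ indicate that file $n$ is downloaded in slot $t$, subject to

$$\sum_{n=1}^N u_{n,t}\le M,\qquad\forall t. \tag{1}$$

The AoI starts at $X_{n,1}=1$ and obeys $X_{n,t+1}=1+(1-u_{n,t})X_{n,t}$. File $n$ has a popularity mode $R_{n,t}$, which is a stationary process on a finite set, and a request rate $\omega_n(R_{n,t})>0$.

A *policy* $\pi$ is any random schedule defined jointly with the modes. It is *causal* if its decisions in slot $t$ are functions of the modes up to slot $t$ and of an independent random seed. Its average AoI is

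$$a_\pi=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n=1}^N\omega_n(R_{n,t})X_{n,t}.$$

The policies we construct achieve their stated performance with $\limsup$ as well.

**Problem 1 (Original problem).** Find $a^*=\inf a_\pi$ over all causal policies that satisfy (1).

We say that the popularities are *Markov* if each file has an irreducible transition matrix $P^n$ such that

$$\Pr(R_{n,t+1}=r\mid\text{modes of all files up to slot }t)=P^n_{R_{n,t},\,r}. \tag{2}$$

Independent chains satisfy (2), but independence is not required. With $p^n$ the stationary distribution of $P^n$, set

$$\delta_n=\frac12\sum_{r,r'}\big|p^n_rP^n_{r,r'}-p^n_{r'}P^n_{r',r}\big|,\qquad \Delta=\sum_{n=1}^N\delta_n.$$

The chains are *reversible* when $\Delta=0$. All two-mode chains and all birth–death chains are reversible.

Let $\Omega_n=\omega_n(R_{n,1})$, and let $\Omega_n'$ be an independent copy. We use the quantities

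$$a_{\rm sq}=\frac{1}{2M}\Big(\sum_n\sqrt{\mathbb E\Omega_n}\Big)^2,\qquad a_{\rm ins}=\frac{1}{2M}\Big(\sum_n\mathbb E\sqrt{\Omega_n}\Big)^2,$$

$$a_{\min}=\frac{1}{2M}\Big(\sum_n\sqrt{\mathbb E\min(\Omega_n,\Omega_n')}\Big)^2,\qquad a_0=\frac12\sum_n\mathbb E\Omega_n.$$

Comparing the minimum, the geometric mean and the arithmetic mean of $\Omega_n$ and $\Omega'_n$ gives $a_{\min}\le a_{\rm ins}\le a_{\rm sq}$. The term $a_0$ is a half-slot offset due to discrete time. The value $a_0+a_{\rm sq}$ is that of the classical square-root law designed for the mean popularities.

We call $a_{\rm ins}$ the *instantaneous square-root law*. It treats each mode as if it lasted forever: it is the minimum of $\sum_{n,r}p^n_r\omega_n(r)/(2d_{n,r})$ over update rates satisfying $\sum_{n,r}p_r^nd_{n,r}\le M$. One might expect it to be a lower bound on $a^*$. We will see that it is not, even with two modes, but that reversible chains can beat it by at most one ninth.

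Section II proves this bound, and Section III shows that it is sharp. Section IV treats more general dynamics and policies. Section V evaluates the bounds on the example of [1], and Section VI concludes.

## II. Lower Bound for Markov Popularities

**Theorem 1.** For Markov popularities, every causal policy satisfying (1) has

$$a_\pi\ \ge\ \frac89\cdot\frac{a_{\rm ins}}{1+\Delta/(2M)}. \tag{3}$$

In particular, $a^*\ge\frac89a_{\rm ins}$ when the chains are reversible.

### A. Relaxed problem description

All our lower bounds use (1) only through its average, so they also hold under the relaxed constraint

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n=1}^Nu_{n,t}\le M. \tag{4}$$

We work with the LP variables of [1], [10], without truncating the age. We drop the index $n$ when a single file is considered.

**Definition 1.** A pair $(\mu_{x,r},\nu_{x,r})_{x\ge1,\,r}$ is *feasible* if $0\le\nu_{x,r}\le\mu_{x,r}$, $\sum_x\mu_{x,r}=p_r$, and

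$$\mu_{1,r}=\sum_{x,r'}\nu_{x,r'}P_{r',r},\qquad \mu_{x+1,r}=\sum_{r'}(\mu_{x,r'}-\nu_{x,r'})P_{r',r}\quad(x\ge1). \tag{5}$$

Its AoI is $a=\sum_{x,r}\omega(r)x\mu_{x,r}$, and its download rate is $d=\sum_{x,r}\nu_{x,r}$.

Here $\mu_{x,r}$ is the frequency of the state $(x,r)$, and $\nu_{x,r}$ is the frequency of downloads from that state. The following standard fact is proved in the Appendix.

**Lemma 1.** Suppose the popularities are Markov and $\pi$ is causal, satisfies (4), and has $a_\pi<\infty$. Then the files have feasible pairs with $\sum_na_n\le a_\pi$ and $\sum_nd_n\le M$.

### B. A collision inequality

Fix a feasible pair with $a<\infty$. Let $\rho_r(x)=\mu_{x,r}/p_r$ be the law of the age given mode $r$, with $\rho_r(0)=0$, and let $h_r$ be its mean. We smooth this law over two slots:

$$f_r(x)=\tfrac12\big(\rho_r(x)+\rho_r(x+1)\big),\qquad x\ge0.$$

The main step is that the download rate limits how concentrated these laws can be.

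**Lemma 2.** We have $\displaystyle\sum_rp_r\sum_{x\ge0}f_r(x)^2\le d+\frac\delta2$.

*Proof.* For probability vectors $f,g$ on $\{0,1,\dots\}$, define

$$J(f,g)=\sum_{x,y\ge 0}\operatorname{sgn}(x-y)f(x)g(y),\qquad \operatorname{sgn}(0)=0.$$

This form is bilinear and antisymmetric, and $|J|\le1$.

Let $\rho_r^-(x)=\rho_r(x+1)$ for $x\ge0$. Let $\sigma_r$ be the law of the age just after the decision, given mode $r$:

$$\sigma_r(0)=d_r:=\frac1{p_r}\sum_x\nu_{x,r},\qquad\sigma_r(x)=\frac{\mu_{x,r}-\nu_{x,r}}{p_r}\quad(x\ge1).$$

Equations (5) read $p_r\rho_r^-=\sum_{r'}p_{r'}P_{r',r}\,\sigma_{r'}$. By antisymmetry,

$$\begin{aligned}\sum_rp_rJ(\sigma_r,\rho_r^-)&=\sum_{r,r'}p_{r'}P_{r',r}J(\sigma_r,\sigma_{r'})\\&=\frac12\sum_{r,r'}\big(p_{r'}P_{r',r}-p_rP_{r,r'}\big)J(\sigma_r,\sigma_{r'})\ \le\ \delta.\end{aligned} \tag{6}$$

Next, $\|\sigma_r-\rho_r\|_1=2d_r$, so

$$J(\rho_r,\rho_r^-)\le J(\sigma_r,\rho_r^-)+2d_r. \tag{7}$$

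Finally, subtracting $J(\rho_r,\rho_r)=0$ gives

$$J(\rho_r,\rho_r^-)=\sum_{x,y\ge1}\big[\operatorname{sgn}(x-y+1)-\operatorname{sgn}(x-y)\big]\rho_r(x)\rho_r(y).$$

The bracket equals $1$ if $y\in\{x,x+1\}$ and $0$ otherwise. Hence

$$J(\rho_r,\rho_r^-)=\sum_x\rho_r(x)^2+\sum_x\rho_r(x)\rho_r(x+1)=2\sum_{x\ge0}f_r(x)^2. \tag{8}$$

Average (7) with weights $p_r$, and use (6), (8) and $\sum_rp_rd_r=d$. ∎

Under detailed balance, mode changes contribute exactly zero to (6), however fast they occur. The use of a sign-weighted pair sum to control a quadratic quantity is reminiscent of Bony's interaction functional in kinetic theory [11].

### C. From collisions to the average AoI

A law that is spread out on the half-line cannot have a small mean. The first step of the next proof is a classical moment–entropy inequality of this kind (compare [12]).

**Lemma 3.** Let $s=\mathbb E\sqrt\Omega$. Every feasible pair with $a<\infty$ satisfies

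$$a\Big(d+\frac\delta2\Big)\ge\frac49s^2.$$

*Proof.* The function $\phi(y)=f_r(\lfloor y\rfloor)$ is a probability density on $[0,\infty)$. Since $f_r$ has mean $h_r-\frac12$, the density $\phi$ has mean $h_r$. By the Cauchy–Schwarz inequality,

$$2h_r=\int_0^\infty(3h_r-y)\phi(y)\,dy\le\int_0^{3h_r}(3h_r-y)\phi(y)\,dy\le\Big(9h_r^3\sum_xf_r(x)^2\Big)^{1/2}.$$

Thus $\sum_xf_r(x)^2\ge4/(9h_r)$, and Lemma 2 gives

$$\sum_r\frac{p_r}{h_r}\le\frac94\Big(d+\frac\delta2\Big).$$

A second application of Cauchy–Schwarz yields

$$s^2\le\Big(\sum_rp_r\omega(r)h_r\Big)\Big(\sum_r\frac{p_r}{h_r}\Big)\le\frac94\,a\Big(d+\frac\delta2\Big).\qquad∎$$

*Proof of Theorem 1.* We may assume $a_\pi<\infty$. By Lemmas 1 and 3,

$$\Big(\sum_n\mathbb E\sqrt{\Omega_n}\Big)^2\le\frac94\Big(\sum_n\sqrt{a_n(d_n+\delta_n/2)}\Big)^2\le\frac94\,a_\pi\Big(M+\frac\Delta2\Big).$$

The left side equals $2Ma_{\rm ins}$, which gives (3). ∎

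Two remarks follow directly.

- If the vector of all modes is itself an irreducible reversible chain, it can serve as the mode of every file. The bound $a^*\ge\frac89a_{\rm ins}$ then holds even if the individual modes are not Markov.
- Hölder's inequality gives $(\mathbb E\sqrt\Omega)^2\ge(\mathbb E\Omega)^3/\mathbb E\Omega^2$. For reversible chains whose request rates have coefficients of variation at most $\chi$, we therefore have $a^*\ge\frac89\,a_{\rm sq}/(1+\chi^2)$.

## III. Tightness in an Asymptotic Regime

The next theorem shows that neither the constant $8/9$ nor the coefficient of $\Delta$ in (3) can be improved, even under the hard constraint (1).

**Theorem 2.** Consider instances of Problem 1 with independent, identically distributed Markov files.

(a) For every $\zeta\in[0,2]$, there is a sequence of instances along which

$$\frac\Delta M\to\zeta\qquad\text{and}\qquad\frac{a^*}{a_{\rm ins}}\to\frac89\cdot\frac1{1+\zeta/2}.$$

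For $\zeta=0$, all chains in the sequence are reversible.

(b) There is an instance with two modes per file for which $a^*<0.897\,a_{\rm ins}$.

In part (a), the number of modes and the ratio between the extreme request rates both grow along the sequence. The constant is sharp over the class of instances. We do not claim that it is sharp for each prescribed distribution of request rates.

### A. From one file to Problem 1

A *threshold system* consists of an irreducible matrix $P$, rates $\omega(r)$, thresholds $\tau_r\ge1$, and a stationary law of $(X_t,R_t)$ under the rule "download if and only if $X_t\ge\tau_{R_t}$". The age stays in $\{1,\dots,H\}$, where $H=\lceil\max_r\tau_r\rceil$, so such a law exists. It defines a feasible pair, with AoI $a$ and download rate $d>0$.

The next lemma plays the role of [1, Theorem 3]. A little spare bandwidth lets us avoid the ergodicity assumption made there. The proof is in the Appendix.

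**Lemma 4.** Fix a threshold system. Take $N$ independent files with its statistics, and $M=\lceil dN+N^{2/3}\rceil+1$. Then $\limsup_{N\to\infty}a^*/N\le a$. Moreover,

$$\frac\Delta M\to\frac\delta d,\qquad\limsup_{N\to\infty}\frac{a^*}{a_{\rm ins}}\le\frac{2ad}{s^2}. \tag{9}$$

### B. A drift criterion

We now bound $a$ and $d$ without computing the stationary law. Fix the following data on the modes $1,\dots,R$:

- numbers $b_r>0$;
- irreducible jump weights $c_{r,r'}\ge0$, with $c_{r,r}=0$ and $\sum_{r'}c_{r,r'}=\sum_{r'}c_{r',r}$;
- a concave nondecreasing function $v$ on $[0,\infty)$, continuously differentiable on $[0,1]$, with $v(0)=0$ and $v=W>0$ on $[1,\infty)$;
- numbers $w>0$ and $g_r$ such that, for all $r$ and all $0\le y<1$,

$$wy+v'(y)+\sum_{r'}c_{r,r'}\Big[v\Big(\frac{b_r}{b_{r'}}y\Big)-v(y)\Big]\le g_r. \tag{10}$$

For large $B$, define a threshold system by

$$\tau_r=Bb_r,\qquad\omega(r)=\frac w{\tau_r^2},\qquad P_{r,r'}=\frac{c_{r,r'}}{\tau_r}\quad(r'\ne r),$$

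with the remaining probability on the diagonal of $P$. Put

$$z=\frac R{B\sum_rb_r},\qquad\bar g=\frac1R\sum_rg_r,\qquad\bar c=\frac1{2R}\sum_{r,r'}|c_{r,r'}-c_{r',r}|.$$

**Lemma 5.** These systems satisfy $s=\sqrt w\,z$, $\delta=\bar cz$, and

$$\limsup_{B\to\infty}\frac{a+Wd}z\le\bar g.$$

*Proof.* Let $p_r=b_r/\sum_{r'}b_{r'}$. Then $p_r/\tau_r=z/R$, so $p_rP_{r,r'}=c_{r,r'}z/R$ for $r'\ne r$. The balance condition on $c$ shows that $p$ is stationary, and the formulas for $s$ and $\delta$ follow.

Let $V(x,r)=v(x/\tau_r)$ and

$$D(x,r)=\omega(r)x+\mathbb E\big[V(X_{t+1},R_{t+1})\mid X_t=x,R_t=r\big]-V(x,r).$$

The constants below depend on the fixed data, but not on $B$.

If $x<\tau_r$, put $y=x/\tau_r$. Then

$$D(x,r)=\frac{wy}{\tau_r}+v\Big(y+\frac1{\tau_r}\Big)-v(y)+\frac1{\tau_r}\sum_{r'}c_{r,r'}\Big[v\Big(\frac{x+1}{\tau_{r'}}\Big)-v\Big(\frac{x+1}{\tau_r}\Big)\Big].$$

By concavity, $v(y+1/\tau_r)-v(y)\le v'(y)/\tau_r$. Since $v$ is Lipschitz, replacing $x+1$ by $x$ changes each bracket by $O(1/B)$. Hence (10) gives $D(x,r)\le g_r/\tau_r+O(B^{-2})$.

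If $\tau_r\le x\le H$, the file is downloaded. Now $V(x,r)=W$, the next value of $V$ is $O(1/B)$, and $\omega(r)x=O(1/B)$. Hence $D(x,r)\le-W+O(1/B)$.

Setting $y=0$ in (10) shows that $g_r\ge0$. For some constant $C$, both cases therefore give

$$D(x,r)+\Big(W-\frac CB\Big)\mathbf 1\{x\ge\tau_r\}\le\frac{g_r}{\tau_r}+\frac C{B^2}.$$

The stationary mean of $D$ is $a$, so $a+(W-C/B)d\le\bar gz+C/B^2$. As $z$ is a constant multiple of $1/B$, the claim follows. ∎

### C. Proof of Theorem 2

The first step of Lemma 3 is tight for a triangular density, whose distribution function is $2y-y^2$ after scaling. We take $v$ close to this function. We then combine small and large popularity jumps so that their quadratic terms in (10) cancel.

*Part (a).* Put $\kappa=2\zeta/(2+\zeta)\in[0,1]$. Fix $\gamma>1$ and an integer $K\ge3$. Take the modes $r=1,\dots,K^2$, with $b_r=\gamma^r$. With indices read modulo $K^2$, the nonzero jump weights are

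$$c_{r,r\pm1}=\alpha:=\frac{4}{3(\gamma-1/\gamma)^2},\qquad c_{r,r+K}=\frac23(1+\kappa),\qquad c_{r,r-K}=\frac23(1-\kappa).$$

These weights are irreducible and balanced, and $\bar c=4\kappa/3$. For $\zeta=0$ they are symmetric, so the chain is reversible.

Let $Q(y)=(1+\gamma)y-y^2$ and $v(y)=Q(\min(y,1))$, so that $W=\gamma$. The function $v$ is concave and nondecreasing because $Q'(1)>0$. Since $Q$ is concave and $Q(1)=Q(\gamma)=\gamma$, we also have $v\le Q$ on $[0,\gamma]$.

Take $0\le y<1$ and a mode with $K<r\le K^2-K$, from which no jump wraps around. The two short jumps contribute to (10) at most

$$\alpha\big[Q(\gamma y)+Q(y/\gamma)-2Q(y)\big]=\frac43\Big(\frac{\gamma}{1+\gamma}\,y-y^2\Big).$$

For the two long jumps, use $v(\gamma^{-K}y)\le(1+\gamma)\gamma^{-K}$ and $v(\gamma^Ky)\le\gamma$. They contribute at most

$$\frac43(1+\gamma)\gamma^{-K}+\frac23(1-\kappa)\gamma-\frac43\big((1+\gamma)y-y^2\big).$$

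The terms in $y^2$ cancel. Since $v'(y)=1+\gamma-2y$, the terms in $y$ cancel as well if we choose

$$w=2+\frac43\Big(1+\gamma-\frac\gamma{1+\gamma}\Big).$$

For these modes, (10) thus holds with

$$g_r=1+\gamma+\frac23(1-\kappa)\gamma+\frac43(1+\gamma)\gamma^{-K}.$$

For the other $2K$ modes, the bounds $0\le v\le\gamma$ and $v'\le1+\gamma$ allow $g_r=w+1+\gamma+(2\alpha+\frac43)\gamma$. This value does not depend on $K$. Therefore

$$\lim_{K\to\infty}\bar g=1+\gamma+\frac23(1-\kappa)\gamma.$$

As $\gamma\downarrow1$, this limit tends to $\frac83-\frac23\kappa$, and $w\to4$.

Let $\gamma\downarrow1$ along a sequence. For each $\gamma$, choose first $K$ and then $B$ large enough. By Lemma 5 and $W\ge1$, we obtain threshold systems with

$$\frac sz\to2,\qquad\frac\delta z=\frac{4\kappa}3,\qquad\limsup\Big(\frac az+\frac{d+\delta/2}z\Big)\le\frac83.$$

Lemma 3 shows that the product of the two summands has lower limit at least $\frac{16}9$. By the identity $(x-y)^2=(x+y)^2-4xy$, both summands converge to $\frac43$. Consequently,

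$$\frac dz\to\frac{4-2\kappa}3,\qquad\frac\delta d\to\frac{2\kappa}{2-\kappa}=\zeta,\qquad\frac{2ad}{s^2}\to\frac89\Big(1-\frac\kappa2\Big)=\frac89\cdot\frac1{1+\zeta/2}.$$

Apply Lemma 4 to each system, with $N$ large enough. This gives $\Delta/M\to\zeta$ and the required upper limit for $a^*/a_{\rm ins}$. Theorem 1 gives the matching lower limit.

*Part (b).* Take $b_1=1$, $b_2=\beta$ and $c_{1,2}=c_{2,1}=w=k>0$. Let

$$v(y)=y-\frac{e^{k(y-1)}-e^{-k}}k\quad(0\le y\le1),\qquad W=v(1)=\frac{k-1+e^{-k}}k.$$

On $[0,1]$, the function $v$ is concave, $0\le v'\le1$, and $ky+v'(y)-kv(y)=1-e^{-k}$. Hence (10) holds with

$$g_1=1-e^{-k}+k/\beta,\qquad g_2=1-e^{-k}+kW=k.$$

Since $4Wad\le(a+Wd)^2$, Lemma 5 gives $\limsup_{B\to\infty}2ad/s^2\le\bar g^2/(2wW)$. As $\beta\to\infty$, this bound tends to

$$\frac{(k+1-e^{-k})^2}{8(k-1+e^{-k})}.$$

At $k=3/2$ its value is $0.8961\ldots$. Lemma 4 completes the proof. ∎

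## IV. Beyond Reversible Markov Popularities

In this section, the lower bounds assume neither Markov modes nor causal policies.

The matching examples are *cyclic systems*. The mode runs deterministically through $1,\dots,L$ from a uniform starting point. The thresholds are $\tau_L=1$ and $\tau_r=L$ for $r<L$, and we take the stationary law with $X_t=R_t$. This is a threshold system with

$$d=\frac1L,\qquad a=\frac1L\sum_{r=1}^Lr\,\omega(r),\qquad s=\frac1L\sum_{r=1}^L\sqrt{\omega(r)}. \tag{11}$$

For $\omega(r)=r^{-2}$, we get $2ad/s^2=2/\sum_{r\le L}r^{-1}$, which tends to zero. By Lemma 4, no bound $a^*\ge c\,a_{\rm ins}$ with $c>0$ holds for all Markov chains. A logarithmic effect of this kind is known in lot sizing [13]. A symmetry weaker than detailed balance is enough to restore a constant.

### A. Time-symmetric request rates

**Definition 2.** The request rates are *time-symmetric* if, for all $n$ and $T$, the vector $(\omega_n(R_{n,t}))_{t=1}^T$ has the same law as its reversal.

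**Theorem 3.** For stationary time-symmetric request rates, every policy satisfying (4), causal or not, has

$$a_\pi\ge a_0+\tfrac12a_{\rm ins}.$$

The infimum of $a^*/a_{\rm ins}$ over such instances is $\frac12$.

*Proof.* Fix a file and a horizon $T$, and write $\omega_t$ for its request rate in slot $t$. By symmetry, we can draw a second schedule $u'$ such that the reversed rates together with $u'$ have the same joint law as the original rates together with $u$. Let $X'$ be the age under $u'$, and put $Y_t=X'_{T+1-t}$. Then $\mathbb E\sum_t\omega_tY_t=\mathbb E\sum_t\omega_tX_t$.

Cut $\{1,\dots,T\}$ between $t$ and $t+1$ whenever $u_t=1$ or $u'_{T-t}=1$. Inside a resulting block $\{i,\dots,j\}$, the age $X_t$ rises by one per slot and $Y_t$ falls by one per slot. Hence $X_t\ge t-i+1$ and $Y_t\ge j-t+1$.

It follows that $Z_t=X_t+Y_t-1$ is at least the length of the block containing $t$. Each block thus contributes at most one to $\sum_t1/Z_t$, and

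$$\mathbb E\sum_t\frac1{Z_t}\le1+2\,\mathbb E\sum_tu_t,\qquad\mathbb E\sum_t\omega_tZ_t=2\,\mathbb E\sum_t\omega_t\big(X_t-\tfrac12\big).$$

Apply Cauchy–Schwarz over the files, the slots and the probability space:

$$\Big(T\sum_n\mathbb E\sqrt{\Omega_n}\Big)^2\le\Big(2\,\mathbb E\sum_{n,t}\omega_n(R_{n,t})\big(X_{n,t}-\tfrac12\big)\Big)\Big(N+2\,\mathbb E\sum_{n,t}u_{n,t}\Big).$$

Dividing by $T^2$ and letting $T\to\infty$ gives $2Ma_{\rm ins}\le4M(a_\pi-a_0)$.

For sharpness, take the cyclic system with $L=\ell+\ell^2$, where $\omega(r)=\ell^{-2}$ for $r\le\ell$ and $\omega(r)=\ell^{-4}$ otherwise. The reversal of this periodic sequence is a shift of itself, so the rates are time-symmetric. In (11), $Ls=2$ and $La\to1$ as $\ell\to\infty$. Thus $2ad/s^2\to\frac12$, and Lemma 4 applies. ∎

This example also shows that Theorem 1 needs detailed balance of the modes. Time symmetry of the request rates alone does not give $8/9$.

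### B. Arbitrary stationary request rates

**Theorem 4.** For stationary modes, every policy satisfying (4), causal or not, has

$$a_\pi\ge a_0+a_{\min}.$$

Conversely, let $\Omega$ take finitely many positive values, with probabilities that are multiples of $1/L$. There are instances with independent Markov files, each with request rate distributed as $\Omega$, for which $M/N\to1/L$ and $a^*/(a_0+a_{\min})\to1$ as $N\to\infty$.

*Proof.* Fix a file $n$ and a horizon $T$. Let $(X,\Omega)$ be its age and request rate in a uniformly chosen slot. Each age value occurs at most once between two consecutive downloads, so

$$\Pr(X=x)\le e_n:=\frac1T\Big(1+\mathbb E\sum_{t\le T}u_{n,t}\Big).$$

With $U$ independent and uniform on $[0,1]$, the variable $X-U$ has a density on $[0,\infty)$ bounded by $e_n$. A measure of mass $m$ with such a density has first moment at least $m^2/(2e_n)$. Applying this on each event $\{\Omega>y\}$ gives

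$$\mathbb E\big[\Omega(X-\tfrac12)\big]=\int_0^\infty\mathbb E\big[(X-U)\mathbf 1\{\Omega>y\}\big]dy\ge\int_0^\infty\frac{\Pr(\Omega>y)^2}{2e_n}dy=\frac{\mathbb E\min(\Omega_n,\Omega_n')}{2e_n}.$$

Sum over $n$, apply Cauchy–Schwarz, and use $\limsup_T\sum_ne_n\le M$. This proves the bound.

For the converse, take the cyclic system in which $\omega(1)\ge\dots\ge\omega(L)$ lists the values of $\Omega$ with their multiplicities. On the event $\{\Omega>y\}$, the variable $X-U$ has density $1/L$ on an interval starting at zero. The displayed inequality is then an equality with $e_n=1/L$, so

$$a=\tfrac12\mathbb E\Omega+\tfrac L2\,\mathbb E\min(\Omega,\Omega').$$

Lemma 4 and the lower bound finish the proof. ∎

When all files have the same distribution, $a_{\min}=(1-G)\,a_{\rm sq}$, where $G=\mathbb E|\Omega-\Omega'|/(2\mathbb E\Omega)$ is the Gini coefficient. The relative saving over $a_0+a_{\rm sq}$ is therefore at most $G$. For rational probabilities, Theorem 4 with $L\to\infty$ shows that $G$ is the exact supremum.

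## V. Numerical Illustration

The simulations of [1] use two equally likely modes with request rates $0.2\,\overline\omega_n$ and $1.8\,\overline\omega_n$. The mode is kept from one slot to the next with probability $q$. For this distribution,

$$a_{\rm ins}=\tfrac45\,a_{\rm sq},\qquad a_{\min}=\tfrac35\,a_{\rm sq},\qquad G=\tfrac25.$$

Theorem 1 gives $a^*\ge\frac{32}{45}\,a_{\rm sq}$ for all $q\in(0,1)$, all $N$ and $M$, and all mean popularities $\overline\omega_n$. The same bound holds for any reversible chains with these distributions of request rates, whatever their number of modes.

Suppose now that bandwidth is scarce, so that $a_0$ is negligible next to $a_{\rm sq}$. Reversible dynamics then allow causal policies to save at most $13/45\approx28.9\%$ over the square-root law. For a large library of identical files, cyclic dynamics with the same distribution allow savings that approach $40\%$.

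## VI. Conclusion

For reversible Markov popularities and causal policies, the optimal AoI is at least $8/9$ of the instantaneous square-root law, and no larger constant holds for all instances. The proof rests on an antisymmetric form that detailed balance cancels. The constant falls to $1/2$ for time-symmetric request rates, and to zero for arbitrary stationary rates, where the Gini bound takes over.

We have not determined the best constant for reversible chains with a prescribed distribution of request rates. We also leave open the constant for reversible chains when the policy knows the future. By Theorems 2 and 3, it lies between $1/2$ and $8/9$.

## Appendix

### A. Proof of Lemma 1

For each file, define

$$\mu^T_{x,r}=\frac1T\sum_{t=1}^T\Pr(X_t=x,R_t=r),\qquad\nu^T_{x,r}=\frac1T\sum_{t=1}^T\Pr(X_t=x,R_t=r,u_t=1).$$

Choose horizons along which the average cost tends to $a_\pi$. By a diagonal argument, we may assume that all these numbers converge, for all files.

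The request rates are bounded away from zero, so $\sum_{x,r}x\mu^T_{x,r}$ is bounded along these horizons. The tails of $\mu^T$ and of $\nu^T\le\mu^T$ are therefore uniformly small, and both converge in $\ell^1$. Stationarity of the modes gives $\sum_x\mu_{x,r}=p_r$ in the limit.

By causality and (2), the conditional law of $R_{t+1}$ given $(X_t,R_t,u_t)$ is $P_{R_t,\cdot}$. Hence $(\mu^T,\nu^T)$ satisfies each equation in (5) up to an error of at most $1/T$, and the limit is feasible. Fatou's lemma gives $\sum_na_n\le a_\pi$, and (4) gives $\sum_nd_n\le M$. ∎

### B. Proof of Lemma 4

The cache keeps a virtual age $\tilde X_{n,t}$ for each file. Independently for each file, it draws $\tilde X_{n,1}$ from the stationary law of the threshold system conditioned on $R_{n,1}$. It then lets $\tilde X_{n,t}$ evolve under the threshold rule. The virtual systems are stationary and independent, so the number of virtual downloads in any slot is binomial with parameters $N$ and $d$.

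Call a slot *good* if this number is at most $M-1$. By Hoeffding's inequality [14], a slot fails to be good with probability at most $e^{-2N^{1/3}}$.

The actual policy carries out all virtual downloads in good slots, and none of them in the other slots. In every slot it also downloads one file in round-robin order. This policy is causal, satisfies (1), and keeps every age at most $N$.

Suppose that all slots from $\max(1,t-H)$ to $t-1$ are good. If file $n$ had a virtual download before slot $t$, the last one lies in this window and was carried out. If it had none, then $\tilde X_{n,t}\ge t\ge X_{n,t}$. In both cases $X_{n,t}\le\tilde X_{n,t}$.

The expected cost in any slot is therefore at most

$$Na+N^2He^{-2N^{1/3}}\max_r\omega(r)=Na+o(1).$$

Finally, (9) follows from $\Delta=N\delta$, $a_{\rm ins}=N^2s^2/(2M)$ and $M/N\to d$. ∎
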